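# Finding a planted two-block checkerboard from a random start via consistent biclustering with separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative heuristic of Trapp, Prokopyev and Busygin for consistent biclustering starts from a random partition of the samples. It then reassigns features and samples in turn, leaving unclustered those that fail a separation test. We analyze this heuristic, with the additive form of the test, on an $m\times n$ matrix with two planted biclusters of amplitude $\mu$ in standard Gaussian noise. The planted labels are uniformly random, and $n^{1+\gamma}\le m\le n^{1/\gamma}$ for a fixed $\gamma>0$. If only the features are tested, with a suitable fixed threshold, then with high probability a single trial recovers both partitions exactly once $n\mu^2\ge C\log m$. This is optimal among all methods up to the constant $C$. If the samples are tested too, $n\mu^2\ge C\log^2m$ suffices. Without separation, the trial returns its random start whenever $n\mu^2\le\sqrt n/\log^2n$.

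*Keywords: unsupervised biclustering, consistent biclustering, random initialization, exact recovery*

## 1 Introduction

Consider a matrix $A=(a_{ij})_{m\times n}$ whose rows are features and whose columns are samples. A biclustering partitions both sets and pairs each cluster of features with a cluster of samples. It is *consistent* [4] if every feature has its largest average on the samples paired with it, and every sample has its largest average on the features paired with it.

Trapp, Prokopyev and Busygin [13] formulated the unsupervised search for such a pattern as a fractional 0–1 program. The method that scaled to their microarray data was a simple heuristic (Procedure 3 in [13]). It draws a random partition of the samples and then alternately assigns features and samples to the cluster with the largest average. A *parameter of separation* specifies by how much that average must win, and objects without a clear winner stay unclustered. This parameter was introduced to sharpen the clusters, and it was set to zero in the experiments with the heuristic.

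We ask when the heuristic finds the pattern that is really in the data. We study two planted biclusters in Gaussian noise, with polynomially more features than samples and with additive separation. In terms of the signal-to-noise ratio $\lambda=n\mu^2$ of one feature, our results are as follows.

| Method | Outcome with high probability |
|---|---|
| no separation | returns its start if $\lambda\le\sqrt n/\log^2n$ |
| suitable separation of features and samples | exact recovery if $\lambda\ge C\log^2m$ |
| suitable separation of features only | exact recovery if $\lambda\ge C\log m$ |
| any method | no exact recovery if $\lambda\le(2-\varepsilon)\log m$ |

Thus the parameter of separation takes the heuristic from polynomially suboptimal to optimal up to a constant. No spectral initialization, restarts or data splitting are needed.

Every feature in the model is informative, so the gain does not come from discarding irrelevant ones. Instead, the test makes the heuristic split the data by itself. Each pass admits a small batch of features that have had almost no influence on the run so far. The new batch moves enough samples for the next pass to admit a different batch, and each batch multiplies the correlation with the planted partition. We prove that this continues for as many passes as are needed, up to order $\log n$.

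Section 2 reviews earlier work. Section 3 defines the heuristic and the model, and Section 4 states the results. Section 5 proves recovery, Section 6 proves failure under small separation, and Section 7 concludes.

## 2 Related Work

Consistent biclustering was introduced by Busygin, Prokopyev and Pardalos [4], and its additive form is due to Nahapetyan, Busygin and Pardalos [11]. Formulations and heuristics appear in [10, 11, 13]. We know of no earlier recovery guarantee for these heuristics. The iterative signature algorithm [1] also alternates thresholded averages.

The closest theory concerns Lloyd's algorithm for two Gaussian clusters. In our notation, the convergence theorem of Lu and Zhou [9] needs a start whose advantage over guessing is at least of order $\lambda^{-1/2}$. A random partition has advantage of order $n^{-1/2}$. They also treat a random initialization scheme when the distance between the centers grows polynomially with the dimension. Ndaoud [12] obtains sharp exact recovery of the sample labels with a spectral start and a modified iteration. Our contribution is therefore not efficient recovery as such, but that this heuristic attains the optimal order from a random start.

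Lederman et al. [7] show that, in high dimension and high noise, the influence of a sample on its own centroid makes nearly every partition a fixed point of Lloyd's algorithm. The same effect underlies Theorem 2, which we include for comparison.

Li, Fan and Wei [8] analyze approximate message passing from a random start. That iteration uses soft labels and a term that cancels self-influence. Feldman, Perkins and Vempala [5] amplify a small initial correlation by explicitly using fresh data at each step, which is the mechanism that arises here on its own. Our proof uses Gaussian conditioning in the manner of Bolthausen [3]. It also groups samples by their label histories, as is done for majority dynamics in [6].

## 3 Consistent Biclustering with Separation

A *labeling* is a vector $x$ with entries in $\{-1,0,1\}$ in which both signs occur. The signs name the two clusters, and $0$ means unclustered. If the clusters have sizes $n_+$ and $n_-$, let $w(x)$ have entries $1/(2n_+)$, $0$, $-1/(2n_-)$ where $x$ has entries $1,0,-1$. Thus $(Aw(x))_i$ is half the difference between the two cluster averages of feature $i$.

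Let $\operatorname{sgn}_\theta(h)$ be the sign of $h$ if $|h|>\theta$, and $0$ otherwise. Fix a separation $\theta\ge0$ for the features and a separation $\theta'\in\{0,\theta\}$ for the samples.

**Procedure 1** */\* One trial of iterative biclustering \*/*

**1.** *Draw $x^0$ uniformly from $\{-1,1\}^n$ and set $k:=0$.*

**2.** *Label the features by $y^k:=\operatorname{sgn}_\theta(Aw(x^k))$.*

**3.** *Label the samples by $x^{k+1}:=\operatorname{sgn}_{\theta'}(A^Tw(y^k))$.*

**4.** *If $x^{k+1}=x^k$, return $(x^k,y^k)$. Otherwise increase $k$ and go to 2.*

The trial fails if a cluster becomes empty. The clustered rows and columns of a returned pair form a consistent biclustering.

This is Procedure 3 of [13] for two biclusters, without its device for discarding oscillating features and with additive separation. The multiplicative test $c_+>(1+t)c_-$ of [13] can be written as $c_+-c_->\frac{t}{2+t}(c_++c_-)$. The additive test is its limit for data with a large common baseline $a$ and $t=2\theta/a$.

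**Definition 1** *A planted checkerboard is a matrix*
$$A=\mu uv^T+Z,$$
*where $\mu>0$, the vectors $u\in\{-1,1\}^m$ and $v\in\{-1,1\}^n$ are uniform, $Z$ has independent standard Gaussian entries, and $u,v,Z$ are independent. Exact recovery means returning $(v,u)$ or $(-v,-u)$.*

Throughout, $\gamma\in(0,1/2)$ is fixed and
$$n^{1+\gamma}\le m\le n^{1/\gamma}. \tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail, and put
$$\lambda=n\mu^2,\qquad s=\theta\sqrt n,\qquad M=2mQ(s).$$
The number $M$ is the expected number of pure-noise features that pass the test for an even split of the samples. Choosing $\theta$ is equivalent to choosing $M$.

## 4 Main Results

**Theorem 1** *Assume (1). Let $p=2$ if $\theta'=0$, and $p=4$ if $\theta'=\theta$. There are constants $c_0,C_0>0$, depending only on $\gamma$, such that if*
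$$n^\gamma\le M\le\frac{c_0n}{\log^pn}\qquad\text{and}\qquad\mu^4nM\ge C_0, \tag{2}$$
*then w.h.p. Procedure 1 recovers the planted checkerboard exactly in $O(\log n)$ passes.*

**Corollary 1** *Assume (1), and choose $\theta$ so that $M=c_0n/\log^pn$. Then Procedure 1 achieves exact recovery w.h.p. if $\theta'=0$ and $\lambda\ge C\log m$, or if $\theta'=\theta$ and $\lambda\ge C\log^2m$. Here $C=\sqrt{C_0/c_0}$.*

This choice of $\theta$ does not depend on $\mu$. The first bound is optimal up to the value of $C$.

**Proposition 1** *If $\lambda\le(2-\varepsilon)\log m$ for a fixed $\varepsilon>0$, every method achieves exact recovery with probability $o(1)$.*

**Proof.** Reveal $v$. The $u_i$ are then conditionally independent, and the best guess of each is wrong with probability $Q(\sqrt\lambda)$. So the success probability is at most $(1-Q(\sqrt\lambda))^m\to0$. ■

**Theorem 2** *Assume (1), $M\ge n\log^3n$ and $\lambda\le\sqrt n/\log^2n$. Then, for either choice of $\theta'$, w.h.p. Procedure 1 returns its initial partition $x^0$. In particular, this applies to $\theta=0$.*

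The separation in Corollary 1 is $(1+o(1))\theta_c$, where $\theta_c=\sqrt{2\log(m/n)/n}$. The condition on $M$ in Theorem 2 holds for every $\theta\le(1-\varepsilon)\theta_c$.

## 5 Exact Recovery

### 5.1 Conventions

The constants $c,C>0$ depend only on $\gamma$ and may change from line to line. They do not depend on $c_0$, $C_0$ or the pass number. We take $c_0\le1$ small and then $C_0$ large. Put
$$K=\lfloor(\log n)/20\rfloor,\qquad L=(\log n)^{1/10},\qquad\Gamma=e^{20},\qquad\tau_*=\log K+C_1,$$
where $C_1=C_1(\gamma)$ is fixed in Section 5.5. The letter $\eta$ denotes a quantity of size at most $\exp(-c(\log n)^{1/3})$. It absorbs powers of $\log n$, and it covers negative powers of $n$.

By (1) and (2),
$$s^2\asymp\log n,\qquad\lambda\ge\sqrt{C_0}\log n,\qquad\mu\sqrt{\lambda M}\ge\sqrt{C_0}. \tag{3}$$
For $|z|\le1$, the usual Gaussian tail estimates give
$$Q(s-z)\asymp Q(s)e^{sz},\qquad\varphi(s-z)\asymp sQ(s)e^{sz}. \tag{4}$$

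For a sample labeling $x$, let $q(x)=w(x)/\|w(x)\|$ and $b(x)=\mu\langle v,q(x)\rangle$. We have $\|w(x)\|^2=(1/n_++1/n_-)/4\ge1/n$. Hence, for any $f\in\mathbb R^n$ and $\delta>0$,
$$\pm\sum_{j:\,x_j=\pm1}f_j\ge\delta n\ \text{ for both signs}\quad\Longrightarrow\quad\langle f,q(x)\rangle\ge2\delta\sqrt n. \tag{5}$$

Every statement below has a mirror image with $(u,v)$ replaced by $(-u,-v)$.

### 5.2 The Final Passes

**Proposition 2** *There is $C_2=C_2(\gamma)$ such that w.h.p. the following hold for all labelings simultaneously.*

*(a) From any $x$ with $b(x)\ge2s$, the iteration reaches $(v,u)$ in $O(\log n)$ passes and stays there.*

*(b) Let $y$ cluster $N$ features, at least $N/4$ with each sign, and suppose that $\nu:=\mu\langle u,w(y)\rangle\ge C_2\sqrt{(\log n)/n}$. Then $x=\operatorname{sgn}_{\theta'}(A^Tw(y))$ is a labeling with $b(x)\ge c\sqrt\lambda\min\{1,\nu\sqrt N\}$.*

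**Proof.** W.h.p. each sign has frequency $1/2+o(1)$ in $u$ and in $v$, and $\|Z\|\le3\sqrt m$. By (3), we may also assume that $\|Zw(v)\|_\infty$, $\|Z^Tw(u)\|_\infty$ and $\theta$ are at most $\mu/8$.

(a) Write $Z_i$ for row $i$ of $Z$. Since $\theta/\|w(x)\|\le s$, feature $i$ gets label $u_i$ unless $|\langle Z_i,q(x)\rangle|\ge s$. This happens for a fraction at most $9/s^2=o(1)$ of the features.

Suppose that $y$ differs from $u$ on a fraction $\delta=o(1)$. Then $\langle u,w(y)\rangle\ge3/4$ and $\|w(y)-w(u)\|^2\le C\delta/m$. A sample is mislabeled only if its coordinate of $Z^T(w(y)-w(u))$ has size at least $\mu/2$. So the fraction of mislabeled samples is at most $C\delta/\lambda$. The same argument applies from samples to features. The error fraction therefore contracts at each step, and it is zero after $O(\log n)$ passes.

(b) Fix $u$ and $y$. The pairs $(v_j,x_j)$ are independent, with $x_j=\operatorname{sgn}_{\theta'}(\nu v_j+\sigma g_j)$, where $g_j$ is standard Gaussian and $\sigma^2\le2/N$. Take $C_2$ large enough that $\theta'\le\nu/2$.

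If $\nu^2N\le320$, then for both signs
$$\pm\mathbb E[v_j1\{x_j=\pm1\}]\ge\tfrac12\mathbb P(|\sigma g_j|<\nu/2)\ge c\nu\sqrt N.$$
By Hoeffding's inequality and (5), the conclusion fails with probability at most $2e^{-cn\nu^2N}$.

If $\nu^2N>320$, each sample is mislabeled with probability at most $e^{-\nu^2N/16}$. More than $n/10$ errors then occur with probability at most $2^ne^{-n\nu^2N/160}\le e^{-cn\nu^2N}$. With at most $n/10$ errors, (5) gives the conclusion.

For each $N$ there are at most $(2m)^N$ choices of $y$, and $n\nu^2\ge C_2^2\log n$. A union bound finishes the proof when $C_2$ is large. ■

### 5.3 Batches of Features

We study an *auxiliary process* in which a feature, once clustered, keeps its label forever. Section 5.4 shows that it agrees with Procedure 1 for as long as we need. Until Section 5.5, $x^k$ and $y^k$ refer to this process. Write
$$q_k=q(x^k),\qquad b_k=b(x^k),\qquad\tau_k=s|b_k|,\qquad s_k=\theta/\|w(x^k)\|.$$

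Feature $i$ passes the test at time $k$ if its score $\langle Z_i,q_k\rangle+b_ku_i$ exceeds $s_k$ in absolute value. The *batch* $I_k$ consists of the features that pass for the first time at $k$. Their labels $y_i$ split it into halves $I_k^\pm$. Let $m_k^\pm=|I_k^\pm|$ and $m_k=|I_k|$, and let $N_k^\pm$ and $N_k$ be the corresponding totals over times $0,\dots,k$.

The *history* at time $k$ consists of $v$, $x^0$, the earlier batches, and the pairs $(u_i,Z_i)$ in those batches. It determines $x^0,\dots,x^k$. Given the history, the remaining pairs are independent, each with its original law conditioned on failing the tests at times $l<k$. Indeed, once the earlier batches and their rows are prescribed, those tests are fixed, and the only requirement on each other row is that it fails them.

Let $\Pi_k$ be the orthogonal projection on $\operatorname{span}\{q_0,\dots,q_k\}$. Membership in $I_k^\pm$ depends only on $(u_i,\Pi_kZ_i)$. For $i\in I_k$, take an extra independent standard Gaussian vector $Z_i'$ and put $\zeta_i=(I-\Pi_k)Z_i+\Pi_kZ_i'$. Given the history, the batch and its pairs $(u_i,\Pi_kZ_i)$, the $\zeta_i$ are independent standard Gaussian vectors. Define
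$$g_k^\pm=\frac{\sum_{i\in I_k^\pm}y_i\zeta_i}{\sqrt{m_k^\pm}},\qquad U_k^\pm=\sum_{i\in I_k^\pm}y_iu_i,\qquad R_k^\pm=\sum_{i\in I_k^\pm}y_i(Z_i-\zeta_i).$$
The $g_k^\pm$ are independent standard Gaussian vectors, independent of $(v,x^0)$. If a half-batch is empty or the process has failed, we use a fresh Gaussian vector instead.

Put $\beta_k^\pm=\mu U_k^\pm/\sqrt{m_k^\pm}$ and $G_k^\pm=g_k^\pm+\beta_k^\pm v$. Then
$$A^Tw(y^k)=\sum_\pm\frac1{2N_k^\pm}\sum_{l\le k}\Big(\sqrt{m_l^\pm}\,G_l^\pm+R_l^\pm\Big). \tag{6}$$
The accumulated signal and its ratio to the noise are
$$B_k=\mu\sum_{l\le k}(U_l^++U_l^-),\qquad h_k=B_k/\sqrt{N_k}.$$

**Definition 2** *Time $k$ is regular if:*

*(R1) each cluster of $x^0,\dots,x^k$ has size within $n/\log n$ of $n/2$;*

*(R2) $|\langle q_l,q_k\rangle|\le1-(\log n)^{-2/3}$ and $\tau_l\le\tau_*$ for all $l<k$;*

*(R3) $|b_0|\le\mu L$, and $b_l\ge\max\{\Gamma|b_{l-1}|,\ \Gamma^l/(L\sqrt M)\}$ for $1\le l\le k$.*

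By (R1), $s_l=s+O(1/s)$ for $l\le k$.

**Proposition 3** *Suppose that time $k<K$ is regular, that $\tau_k\le\tau_*$, and that at least $m/2$ features are still unclustered. Given the history, the following hold except with probability $C/(L(k+1)^2)+C/\log^2n$.*

*(a) $m_k\asymp Me^{\tau_k}$, with constants independent of $C_1$, and $|m_k^+-m_k^-|\le\eta m_k$.*

*(b) $\|Z_i-\zeta_i\|\le C\sqrt{\log n}$ for all $i\in I_k$, and for some $\kappa_k\in[0,Cs]$,*
$$\|R_k^++R_k^--m_k\kappa_kq_k\|\le\eta\sqrt{Mn}.$$

*(c) If $k\ge1$, then $U_k^\pm\ge cM\tau_k$. If $k=0$, then $|U_0^++U_0^-|\ge\sqrt{m_0}/L$ and $|U_0^\pm|\le4L^2|U_0^++U_0^-|$.*

**Proof.** For a standard Gaussian vector $g$ and $z=(z_0,\dots,z_k)$ with all $|z_l|\le\tau_*/s$, let $\Psi(z)$ be the probability of the event
$$\mathcal E_z=\{\langle g,q_k\rangle+z_k>s_k,\ \ |\langle g,q_l\rangle+z_l|\le s_l\text{ for all }l<k\}.$$
All the thresholds imposed on the variables $\langle g,q_l\rangle$ have absolute value $s+O(\tau_*/s)$.

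Fix $l<k$ and let $\rho=|\langle q_l,q_k\rangle|$. Condition one of $\langle g,q_l\rangle$, $\langle g,q_k\rangle$ to lie at a threshold. By (R2), the other is then at least $cs\sqrt{1-\rho}\ge c(\log n)^{1/6}$ conditional standard deviations inside its own thresholds. So it crosses them with probability at most $\eta$. Also, considering $\langle g,q_k\pm q_l\rangle$, the probability that both cross is at most
$$4Q\Big(\frac{2s-O(\tau_*/s)}{\sqrt{2+2\rho}}\Big)\le\eta Q(s).$$
Together with (4), these estimates give
$$\begin{gathered}\Psi(z)=(1-\eta)Q(s_k-z_k),\qquad\partial_k\Psi(z)=(1-\eta)\varphi(s_k-z_k),\\ |\partial_l\Psi(z)|\le\eta Q(s)\quad(l<k).\end{gathered} \tag{7}$$
We apply the proposition only when the earlier times are regular too. The $q_l$ are then pairwise nonparallel, so $\Psi$ is continuously differentiable.

Let $\mathbf b=(b_0,\dots,b_k)$. Failing all earlier tests has probability $1-o(1)$. By the symmetry $(u_i,Z_i)\mapsto(-u_i,-Z_i)$, a remaining row enters each half-batch with the same probability, namely $(1/2+o(1))(\Psi(\mathbf b)+\Psi(-\mathbf b))$. Since $M\ge n^\gamma$, part (a) follows from (4), (7) and Chernoff's bound.

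For (b), the rank of $\Pi_k$ is at most $K$. The first claim thus follows from the $\chi^2$ tail bound and a union bound. As selection has probability at least $1/m$, the same tail bound gives $\mathbb E[\|Z_i-\zeta_i\|^2\mid i\in I_k^\pm]\le C\log n$.

Differentiating the Gaussian measure under translation gives $\mathbb E[g1_{\mathcal E_z}]=\sum_l\partial_l\Psi(z)q_l$. So, in either half-batch, the mean of $y_i(Z_i-\zeta_i)$ is
$$\sum_{l\le k}\frac{\partial_l\Psi(\mathbf b)+\partial_l\Psi(-\mathbf b)}{\Psi(\mathbf b)+\Psi(-\mathbf b)}\,q_l.$$
By (7), the last coefficient $\kappa_k$ lies in $[0,Cs]$, and the others have size at most $\eta$. By Chebyshev's inequality, $R_k^++R_k^-$ is within $\sqrt{m_k}\log^2n$ of its mean. This proves (b), because $m_k\le CKM$ and $M\le n$.

For (c), given the half-batches, the signs $y_iu_i$ are independent with common mean
$$e=\frac{\Psi(\mathbf b)-\Psi(-\mathbf b)}{\Psi(\mathbf b)+\Psi(-\mathbf b)}.$$
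By Chebyshev's inequality we may assume that
$$|U_k^\pm-m_k^\pm e|\le L(k+1)\sqrt{m_k}. \tag{8}$$

Let $k\ge1$. Integrate the gradient of $\Psi$ from $-\mathbf b$ to $\mathbf b$. Since $|b_l|\le b_k$, (7) shows that the numerator of $e$ is $(1+o(1))(Q(s_k-b_k)-Q(s_k+b_k))$. The bound $Q(s_k+b_k)\le\exp(-2s_kb_k)Q(s_k-b_k)$ then gives $e\ge c\min\{1,\tau_k\}$. By (R3), $\tau_k\sqrt M\ge s\Gamma^k/L$. Also $M\ge n^\gamma$, so the error in (8) is $o(m_ke)$. Part (a) now yields $U_k^\pm\ge cM\tau_k$.

Let $k=0$. A sum of $m_0$ independent, identically distributed signs lies in $[-\sqrt{m_0}/L,\sqrt{m_0}/L]$ with probability $O(1/L)$. This follows from the bound on binomial point probabilities if $|e|\le1/2$, and from concentration otherwise. Finally, (8) gives $|U_0^\pm|\le|U_0^++U_0^-|+3L\sqrt{m_0}$. ■

Suppose that time $k$ is regular, and put $\tau'=\min\{\tau_k,4\tau_*\}$. By (R2) and (R3), $\sum_{l<k}\tau_l\le\tau'/2$. Since $e^t-1$ is superadditive,
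$$\sum_{l<k}e^{\tau_l}\le K+e^{\tau'/2}. \tag{9}$$

Suppose further that $\tau_k\le\tau_*$, that $B_0>0$, and that the conclusions of Proposition 3 hold at times $0,\dots,k$. Then $B_0\le\dots\le B_k$, and
$$N_k\le CKM,\qquad N_k^\pm=(1+\eta)N_k/2,\qquad\mu\sum_{l\le k}|U_l^\pm|\le CL^2B_k. \tag{10}$$
Using $s\asymp\sqrt K$, we also obtain
$$h_0\ge\mu/L,\qquad h_k\ge c\mu\sqrt M\,b_k\ge c\mu\Gamma^k/L\quad(k\ge1). \tag{11}$$

### 5.4 The Motion of the Samples

By (6), the score of a sample is approximately a Gaussian walk with a small drift. We need the density of such a walk.

**Proposition 4** *Let $Y=\sum_{l=0}^k(\sqrt{m_l}\,g_l+D_l)$, where the $g_l$ are independent standard Gaussians and $D_l$ is a function of $g_0,\dots,g_{l-1}$ with $|D_l|\le dm_l$. Put $N=\sum_lm_l$. If $d\sqrt N$ is below a suitable absolute constant, then the density of $Y$ is at most $N^{-1/2}$ everywhere and at least $cN^{-1/2}$ on $[-3\sqrt N,3\sqrt N]$.*

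**Proof.** We use induction on $k$. Let $Y_l$ be the sum of the first $l$ terms, let $t_l=m_0+\dots+m_{l-1}$, and let $\varphi_t$ be the centered Gaussian density of variance $t$. By telescoping, the density of $Y$ at $x$ is
$$\varphi_N(x)+\sum_l\mathbb E\big[\varphi_{N-t_l}(x-Y_l-D_l)-\varphi_{N-t_l}(x-Y_l)\big].$$
Term $l$ has size at most $\int_{|z|\le dm_l}\mathbb E|\varphi_{N-t_l}'(x-Y_l-z)|\,dz$.

If $t_l\le N/2$, this is at most $Cdm_l/N$. Otherwise, the density of $Y_l$ is at most $\sqrt{2/N}$ by induction, so the term is at most $Cdm_l/\sqrt{N(N-t_l)}$. Since $\sum_lm_l/\sqrt{N-t_l}\le2\sqrt N$, the density of $Y$ is within $Cd$ of $\varphi_N$. Both bounds follow. ■

**Proposition 5** *W.h.p. the following holds for all $k<K$. Suppose that time $k$ is regular, $\tau_k\le\tau_*$, the conclusions of Proposition 3 hold at times $0,\dots,k$, and $0<h_l\le1$ for all $l\le k$. Then time $k+1$ is regular. If also $\tau_{k+1}\le\tau_*$, then every feature of $I_0\cup\dots\cup I_k$ passes the test at time $k+1$ with its old label.*

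**Proof.** *Step 1: a uniform law of large numbers.* The coordinate tuples $(v_j,x_j^0,((g_l^\pm)_j)_l)$, $j=1,\dots,n$, are independent and identically distributed. Let $\mathbb P_*$ and $\mathbb E_*$ refer to a new tuple with the same law, with all other quantities of the run held fixed. Within a tuple, we write $v,x^0,g_l^\pm$ and $G_l^\pm=g_l^\pm+\beta_l^\pm v$ for scalars. We attach two label sequences to a tuple, both starting at $x^0$.

The vector $R_l^\pm$ lies in the span of $q_0,\dots,q_l$, so its $j$-th coordinate is a function of $(x_j^0,\dots,x_j^l)$. Extend this function by zero to label sequences that do not occur. Formula (6) then defines the *exact* labels $\hat X_l$ of any tuple. On the $j$-th tuple they equal $x_j^l$.

Let $D_l(X)$ be $m_l\kappa_l$ times the value that $q_l$ gives to label $X$, with $D_l(0)=0$. This function is nondecreasing, and $|D_l|\le C\theta m_l$. Put $\vartheta_l=\theta'N_l$. The *ideal* labels $X_l$ are defined by $S_0=0$ and
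$$S_{l+1}=S_l+\sum_\pm\sqrt{m_l^\pm}\,G_l^\pm+D_l(X_l),\qquad X_{l+1}=\operatorname{sgn}_{\vartheta_l}(S_{l+1}). \tag{12}$$

Consider an event decided by $v$, by both label sequences up to time $k+1$, and by whether one specified $S_{l+1}$ or $g_l^\pm$, $l\le k$, lies in a specified interval. It is a disjoint union of at most $C9^k$ sets. Each of these fixes $(v,x^0)$ and intersects $O(k+1)$ half-spaces in $\mathbb R^{2k+2}$.

The class of all such sets has VC dimension $O((k+1)^3)$ [2]. For a class of VC dimension $V$, the expected maximum deviation of empirical frequencies from probabilities is $O(\sqrt{V/n})$ [14, Theorem 8.3.23]. By Markov's inequality, w.h.p. this deviation is at most $L2^k/\sqrt n$ for every $k$. Thus the frequency of each event above is within
$$\delta_k=CL\,18^k/\sqrt n\le n^{-1/3} \tag{13}$$
of its $\mathbb P_*$-probability. The bound is uniform, so it applies although the coefficients depend on the data. By (3) and (11), $\delta_k=o(h_k)$ uniformly in $k$. W.h.p. all coordinates of the $g_l^\pm$, $l\le K$, also have size at most $\log n$.

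By (2) and (10),
$$\theta\sqrt{N_k}\le C\sqrt{c_0},\qquad\theta'\sqrt{N_k}\le C\sqrt{c_0}/\log n,\qquad\vartheta_k=o(\sqrt M). \tag{14}$$
Hence, given $(v,x^0)$, Proposition 4 applies to $S_{l+1}-vB_l$ for every $l\le k$.

*Step 2: the two sequences rarely differ.* Let $\beta$ be the vector of all $\beta_l^\pm$, $l\le k$. By (10), $\|\beta\|\le(\log n)^Ch_k$. By (6), (10) and Proposition 3(b), the vector
$$E_l=N_lA^Tw(y^l)-\sum_{r\le l}\Big(\sum_\pm\sqrt{m_r^\pm}\,G_r^\pm+m_r\kappa_rq_r\Big)$$
has norm at most $\eta_1\sqrt{Mn}$ for all $l\le k$, where $\eta_1=\exp(-c(\log n)^{1/3})$.

Suppose that the two sequences of sample $j$ first differ at time $l+1$. Then either $|(E_l)_j|>\sqrt{\eta_1M}$, or its $S_{l+1}$ is within $\sqrt{\eta_1M}$ of $\pm\vartheta_l$. The first event has frequency at most $\eta_1$. By Proposition 4, the second has frequency at most $C\sqrt{\eta_1}+2\delta_k$. Summing over $l$, the sequences differ on at most a fraction $\eta$ of the samples. By (13), they also differ with $\mathbb P_*$-probability at most $\eta$.

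*Step 3: cluster sizes.* Replace each $D_l$ in (12) by its odd part. By (R1), this changes the mean of step $l$ by at most $C\theta m_l/\log n$, and that step has variance $m_l$. By the chain rule for relative entropy and Pinsker's inequality, the law of the walk changes in total variation by at most
$$C\theta\sqrt{N_k}/\log n\le C\sqrt{c_0}/\log n.$$
The modified walk has a symmetric law. Moreover, Proposition 4 and (14) give $\mathbb P_*(X_{k+1}=0)\le C\sqrt{c_0}/\log n$. For small $c_0$, Steps 1 and 2 now give (R1) at time $k+1$.

*Step 4: the samples keep moving.* Fix $l\le k$ and a value of $v$. We claim that
$$\mathbb P_*(X_l=1,\ X_{k+1}=v\mid v)\ge c/\sqrt K. \tag{15}$$
For $l=0$ this follows from Proposition 4. For $l\ge1$, let $m_*=\min_{r\le k}m_r\ge cM$. Since $h_{l-1}\le1$, the same proposition puts $S_l$ in $(\vartheta_{l-1},\vartheta_{l-1}+\sqrt{m_*}]$ with probability at least $c/\sqrt K$.

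The increment $S_{k+1}-S_l$ has three parts. The first is an independent Gaussian of variance $V=N_k-N_{l-1}\ge m_*$. The second is a drift of size at most $C\theta V\le\sqrt V$. The third is a signal with the sign of $v$. With constant probability, $v$ times the Gaussian part exceeds $5\sqrt V$, and then $X_{k+1}=v$. This proves (15).

By Steps 1 and 2, each of the patterns $(1,1)$ and $(1,-1)$ occurs as $(x_j^l,x_j^{k+1})$ with frequency at least $c/\sqrt K$. Hence $\|q_l\pm q_{k+1}\|^2\ge c/\sqrt K$ for both signs, which gives (R2).

*Step 5: the signal grows.* Run (12) with the same $x^0$ and $g_l^\pm$, once with $v=1$ and once with $v=-1$. The maps $D_l$ and $\operatorname{sgn}_{\vartheta_l}$ are nondecreasing. By induction, the first walk exceeds the second by at least $2B_l$ at time $l+1$. Proposition 4 therefore gives, for both signs,
$$\pm\mathbb E_*[v1\{X_{k+1}=\pm1\}]\ge ch_k. \tag{16}$$

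The quantity $h_k$ may be far smaller than $\eta$, so we need a relative error bound to pass to the exact labels. Both label sequences are functions of $(x^0,G)$ alone, where $G$ collects the $G_l^\pm$. Also
$$\mathbb E_*[v\mid x^0,G]=\tanh\langle\beta,G\rangle,$$
and this variable has $L^2$ norm at most $2\|\beta\|$. By Step 2 and the Cauchy–Schwarz inequality, replacing $X$ by $\hat X$ changes (16) by at most $\eta\|\beta\|=o(h_k)$. Passing to empirical frequencies costs $O(\delta_k)=o(h_k)$. Thus (5) gives
$$b_{k+1}\ge c\sqrt\lambda\,h_k.$$

For $k\ge1$, (3) and (11) yield $b_{k+1}\ge c\sqrt{C_0}\,b_k\ge\Gamma b_k$. For $k=0$, they yield $b_1\ge c\sqrt\lambda\,\mu/L\ge\max\{\Gamma\mu L,\Gamma/(L\sqrt M)\}$. This proves (R3).

*Step 6: old features keep their labels.* Fix $l\le k$ and one half of $I_l$. Write $g$ for its Gaussian and $m'$ for its size. By monotonicity, increasing $g$ by $t>0$ in (12) increases $S_{k+1}$ by at least $t\sqrt{m'}$. Differentiating at $t=0$ and using Proposition 4, we get
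$$\pm\mathbb E_*[g1\{X_{k+1}=\pm1\}]\ge c\sqrt{m'/N_k}\ge c/\sqrt K.$$
By Step 2, and by integrating (13) over the level sets of $g$ up to height $\log n$, the corresponding empirical averages for $x^{k+1}$ differ from these by at most $\eta$. So (5) gives $\langle g,q_{k+1}\rangle/\sqrt{m'}\ge c\sqrt{n/N_k}$.

For a feature $i$ in this half-batch, $y_i$ times its score at time $k+1$ equals
$$\frac{\langle g,q_{k+1}\rangle}{\sqrt{m'}}+\Big\langle y_i\zeta_i-\frac g{\sqrt{m'}},\,q_{k+1}\Big\rangle+y_i\langle Z_i-\zeta_i,q_{k+1}\rangle+y_iu_ib_{k+1}.$$

The auxiliary process depends on the $\zeta_i$ only through their half-batch sums. The Gaussian residuals $y_i\zeta_i-g/\sqrt{m'}$ are independent of these sums. Given the half-batches, they are therefore independent of all the sample labelings. So w.h.p. the second term is $O(\sqrt{\log n})$ for all $i$ and $k$ at once. The third term is $O(\sqrt{\log n})$ by Proposition 3(b), and the fourth is $o(1)$ if $\tau_{k+1}\le\tau_*$.

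By (2) and (10), the first term is at least $c\sqrt{(\log n)/c_0}$. For small $c_0$, the total exceeds $s\ge s_{k+1}$. ■

### 5.5 Proof of Theorem 1

W.h.p. time $0$ is regular. At a regular time $k$, we proceed as follows.

- If $\tau_k>\tau_*$, stop (Case A).
- Otherwise apply Proposition 3. If $|h_k|>1$, stop (Case B).
- Otherwise apply Proposition 5 and go on to time $k+1$.

We treat runs with $B_0>0$, or with $b_0>0$ if Case A occurs at time $0$. The other runs are mirror images and end at $(-v,-u)$.

By (10), at least $m/2$ features remain unclustered at each application of Proposition 3. Its failure probabilities sum to $o(1)$. Condition (R3) gives $b_k\ge e^{20k}/\sqrt n$ for $k\ge1$, so we stop at some $k<K$. By Proposition 5, Procedure 1 agrees with the auxiliary process up to $x^k$, and in Case B also on $y^k$. By Proposition 2(a), it suffices to show that the next sample labeling $x$ of Procedure 1 has $b(x)\ge2s$.

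*Case A.* Let $\tau'=\min\{\tau_k,4\tau_*\}\ge\tau_*$. By (9), $\sum_{l<k}e^{\tau_l}\le2e^{-C_1}e^{\tau'}$. A remaining row has $u_i=1$ and receives label $1$ with conditional probability at least
$$\tfrac12\Big(Q(s_k-\tau'/s)-2\sum_{l<k}Q(s_l-|b_l|)\Big)\ge(c-Ce^{-C_1})\,Q(s)e^{\tau'}.$$
The probability for the sign $-1$ is the same. A remaining row receives the wrong sign with probability at most $CQ(s)$. By Proposition 3(a), the old features number at most $Ce^{-C_1}Me^{\tau'}$.

None of these constants depends on $C_1$, and we now fix $C_1$ large. By Chernoff's bound, w.h.p. the correctly labeled new features number at least $KM$ and are split in ratio $1+o(1)$ between the signs. They also make up at least nine tenths of all clustered features, whatever labels the old features receive.

Thus $\nu\ge\mu/2$ in Proposition 2(b), and its hypotheses hold by (3). For large $C_0$ it gives
$$b(x)\ge c\min\{\sqrt\lambda,\ \mu\sqrt{\lambda KM}\}\ge cC_0^{1/4}\sqrt{\log n}\ge2s.$$

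*Case B.* By (10) and (2),
$$\nu=\mu\langle u,w(y^k)\rangle\ge\frac{B_k}{2N_k}\ge\frac1{2\sqrt{N_k}}\ge c\sqrt{\frac{\log n}{c_0n}}.$$
For small $c_0$, Proposition 2(b) applies. It gives $b(x)\ge c\sqrt\lambda\ge2s$. ■

## 6 Failure under Small Separation

**Proof of Theorem 2.** Put $q=q(x^0)$, $b=b(x^0)$ and $\xi=Aq$, and keep $L=(\log n)^{1/10}$. Here $s=O(\sqrt{\log n})$. W.h.p.
$$q_j=\frac{x_j^0}{\sqrt n}\big(1+O(L/\sqrt n)\big),\qquad s_0=s\big(1+O(L/\sqrt n)\big),\qquad|\langle v,q\rangle|\le L.$$
In particular, $|b|\le\mu L\le n^{-1/4}$.

Given $(v,x^0)$, the scores $\xi_i$ are independent, each a standard Gaussian plus $bu_i$. So w.h.p. each cluster of $y^0$ has $(1/2+o(1))M$ features. A selected score exceeds its threshold by $1/(1+s)$ with probability bounded below. The mean of $y_i^0u_i$ for a selected feature is $O((1+s)|b|)$. With $w=w(y^0)$, it follows that w.h.p.
$$\langle w,\xi\rangle\ge s_0+\frac c{1+s},\qquad|\langle w,u\rangle|\le C(1+s)\mu L+\frac L{\sqrt M}.$$

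Now decompose
$$A^Tw=\langle w,\xi\rangle q+\mu\langle w,u\rangle\big(v-\langle v,q\rangle q\big)+(I-qq^T)Z^Tw.$$
Coordinate $j$ of the first term, multiplied by $x_j^0$, is at least $\theta+c/\sqrt{n\log n}$. Every coordinate of the second term is $o(1/\sqrt{n\log n})$, by the bound on $\lambda$.

The matrix $Z(I-qq^T)$ is independent of $\xi$, and hence of $w$. So the coordinates of the third term are conditionally Gaussian with variance $O(1/M)$. W.h.p. they are all $O(\sqrt{(\log n)/M})=o(1/\sqrt{n\log n})$. Therefore $x_j^0(A^Tw)_j>\theta\ge\theta'$ for every $j$, and $x^1=x^0$. ■

## 7 Concluding Remarks

For two planted biclusters in Gaussian noise, under (1), one fixed additive separation of the features lets the iterative heuristic recover the checkerboard from a random start at the optimal order of signal strength. Every row and column of the output is clustered. The output is therefore also a global optimum of the fractional 0–1 program of [13], written with the same additive separations.

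The analysis suggests a rule for tuning: choose the separation so that the first pass keeps considerably fewer features than there are samples. Our results are asymptotic, and the constants have not been optimized.

We do not know whether the extra logarithm is necessary when the samples are tested too. Three or more biclusters also remain open. The proof above relies on the monotonicity of a one-dimensional walk, which has no direct analogue in that case.

## References

[1] S. Bergmann, J. Ihmels, N. Barkai, Iterative signature algorithm for the analysis of large-scale gene expression data, *Physical Review E*, 67 (2003), 031902.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *Journal of the ACM*, 36 (1989), pp. 929–965.

[3] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Communications in Mathematical Physics*, 325 (2014), pp. 333–366.

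[4] S. Busygin, O.A. Prokopyev, P.M. Pardalos, Feature selection for consistent biclustering via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 10 (2005), pp. 7–21.

[5] V. Feldman, W. Perkins, S. Vempala, Subsampled power iteration: a unified algorithm for block models and planted CSP's, *NIPS* (2015).

[6] G. Goel, A. Sah, Majority dynamics on sparse random graphs, arXiv:2609.14957 (2026).

[7] R.R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, T. Bendory, The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936 (2026).

[8] G. Li, W. Fan, Y. Wei, Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization, arXiv:2302.03682 (2023).

[9] Y. Lu, H.H. Zhou, Statistical and computational guarantees of Lloyd's algorithm and its variants, arXiv:1612.02099 (2016).

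[10] A. Mucherino, S. Cafieri, A new heuristic for feature selection by consistent biclustering, arXiv:1003.3279 (2010).

[11] A. Nahapetyan, S. Busygin, P.M. Pardalos, An improved heuristic for consistent biclustering problems, in *Mathematical Modelling of Biosystems*, Springer (2008), pp. 185–198.

[12] M. Ndaoud, Sharp optimal recovery in the two component Gaussian mixture model, *Annals of Statistics*, 50 (2022), pp. 2096–2126.

[13] A. Trapp, O.A. Prokopyev, S. Busygin, Finding checkerboard patterns via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 20 (2010), pp. 1–26.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
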